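# Emergent defective curvature and a log-Sobolev criterion for cutoff with few slow modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positively curved diffusions mix within a bounded window, and Pedrotti has shown that this survives a bounded defect in the curvature. In a non-convex spin system, however, the defect grows with the number of spins. We prove a cutoff criterion that allows for such defects. It concerns Langevin dynamics in dimension $n$ with a constant mobility matrix whose slow modes are few and delocalized, and whose typical eigenvalues are comparable to its norm. The potential must have bounded second and third derivatives in a suitable sense.

If the target satisfies a uniform log-Sobolev inequality, the worst-case mixing time from a large ball of radius $O(\sqrt n)$ is $\frac{\log n}{2\lambda}$, up to a multiple of the relaxation time. The rate $\lambda$ is computed from the mobility and the covariance of the target. No convexity, monotonicity, symmetry or smallness is assumed. If all linear tilts of the target also satisfy the inequality, then on this ball the dynamics is positively curved up to a defect polynomially smaller than the diameter, and the cutoff profile is Gaussian. Applications include non-convex Ginzburg–Landau models on tori and other finite-dimensional graphs, and one-dimensional non-convex interfaces.

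## 1 Introduction

Let $(P_t)$ be a Markov semigroup with invariant measure $\pi$, and let $\mathcal B$ be a set of initial states. We write
$$\mathsf{tv}(t)=\sup_{x\in\mathcal B}\mathrm{TV}(\delta_xP_t,\pi),\qquad t_{\rm mix}(\varepsilon)=\inf\{t\ge 0:\mathsf{tv}(t)\le\varepsilon\}.$$
A sequence of processes exhibits *cutoff* if, for every $\varepsilon\in(0,\frac12)$, the window $t_{\rm mix}(\varepsilon)-t_{\rm mix}(1-\varepsilon)$ is negligible compared with $t_{\rm mix}(\varepsilon)$.

### 1.1 Curvature and cutoff

Salez [Sal25] proved that a non-negatively curved diffusion exhibits cutoff once its mixing time is much larger than its relaxation time. A transport proof is given in [PS25], and a criterion based on a local product condition in [PS26].

Our starting point is the work of Pedrotti [Ped26]. He replaces curvature by Ollivier's curvature up to a defect [Oll09],
$$W_2(\delta_xP_t,\delta_yP_t)\le e^{-\alpha t}\,\mathrm d(x,y)+\text{defect}.\tag{1.1}$$
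For the Langevin dynamics of an $L$-Lipschitz perturbation of an $\alpha$-convex potential, started from a point, he bounds the window by a multiple of
$$C_{\rm P}\big(1+L^2/\alpha\big)+\sqrt{C_{\rm P}}\,\big(\alpha^{-1/2}+L/\alpha\big),\tag{1.2}$$
where $C_{\rm P}$ is the Poincaré constant. Lu [Lu26] has since obtained time-uniform functional inequalities and true Wasserstein contraction for semiconvex potentials that are dissipative at separations larger than some $R$. His constants are exponential in $R^2$.

### 1.2 Extensive defects

These bounds are effective when the total amount of non-convexity stays bounded. In statistical mechanics it is usually proportional to the volume.

Let $\psi(z)=z^2/2+\psi_b(z)$, where $\psi_b$ is smooth and bounded together with its first three derivatives. Consider the Langevin dynamics of the interface energy
$$\sum_{i=1}^n\psi(\phi_i-\phi_{i-1}),\qquad\phi_0=0.\tag{1.3}$$
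The natural splitting gives $\alpha\asymp n^{-2}$ and $L\asymp\sqrt n$, so (1.2) is of order $n^5$. The mixing time is only of order $n^2\log n$. The same difficulty arises for the conservative Ginzburg–Landau model of [GPV88]. When $\psi$ is not convex, neither model is monotone or non-negatively curved.

What these models do have is a separation of time scales. We show that this can replace curvature.

### 1.3 Diffusions with few slow modes

Let $E$ be a Euclidean space of dimension $n$ and let $A$ be a positive definite matrix on $E$. We study
$$dX_t=-A\nabla U(X_t)\,dt+\sqrt{2A}\,dB_t,\tag{1.4}$$
which is reversible for $\pi\propto e^{-U}$. This is the ordinary Langevin dynamics for the distance $\mathrm d(x,y)=|A^{-1/2}(x-y)|$. We translate $\pi$ so that it is centered, and write $\mathcal H$ for relative entropy.

Fix $K\ge1$, independent of $n$. For $\kappa\ge1$, let $E_\kappa$ be the span of the eigenvectors of $A$ with eigenvalue at most $\kappa$.

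**Assumption 1.1 (log-Sobolev inequality).** The potential $U$ is smooth, $\|\nabla^2U\|_{\rm op}\le K$, and for all $\mu$
$$\mathcal H(\mu|\pi)\le\frac K2\int\Big|\nabla\log\frac{d\mu}{d\pi}\Big|^2d\mu.\tag{1.5}$$

**Assumption 1.2 (few slow modes).** The smallest eigenvalue of $A$ is $1$. Moreover $\dim E_\kappa\le K\kappa^K$ for all $\kappa\ge1$, and $\det A\ge(\|A\|_{\rm op}/K)^n$.

**Assumption 1.3 (delocalization).** There is a norm $|\cdot|_*$ on $E$ such that $|w|_*\le K\kappa^K|w|/\sqrt n$ for all $\kappa\ge1$ and $w\in E_\kappa$, and such that for all $x,y,w\in E$
$$|\nabla^2U(x)w|_*\le K|w|_*,\qquad|(\nabla^2U(x)-\nabla^2U(y))w|\le K|w|_*|x-y|.$$

The normalization in Assumption 1.2 only fixes the unit of time. In the examples, $A$ is a rescaled graph Laplacian and $|\cdot|_*$ is the supremum norm. The cutoff criterion needs only these three assumptions. The finer results need one more.

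**Assumption 1.4 (tilts).** For every $\theta\in E$, the measure $\pi_\theta\propto e^{\theta\cdot x}\pi$ satisfies (1.5).

### 1.4 Main results and organization

Let $\Sigma$ be the covariance matrix of $\pi$, and set
$$\lambda=\min_{w\ne0}\frac{w\cdot Aw}{w\cdot\Sigma w},\qquad t_*=\frac{\log n}{2\lambda},\qquad\mathcal B=\{x:|x|\le2K\sqrt n\}.$$
Both $\lambda$ and the spectral gap lie in $[1/K,K]$. The ball $\mathcal B$ carries almost all the mass of $\pi$, and it can be enlarged by increasing $K$.

Our main result is Theorem 4.2. Under Assumptions 1.1–1.3, for fixed $\varepsilon\in(0,1)$ and $n\to\infty$,
$$t_{\rm mix}(\varepsilon)=\frac{\log n}{2\lambda}+O_{K,\varepsilon}(1).$$
Within this class, a single functional inequality for the equilibrium measure therefore gives cutoff, its location, and a window of the order of the relaxation time.

Assumption 1.4 brings curvature back at large scales. Together with Assumptions 1.1 and 1.2, it forces (1.4) to follow the gradient flow of a *convex* free energy. Theorem 2.4 deduces (1.1) on $\mathcal B$ with a defect $O(n^{1/2-\delta})$, while $\mathcal B$ has diameter of order $\sqrt n$. Under all four assumptions, Theorem 4.3 gives
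$$\mathrm{TV}(\delta_xP_{t_*+s},\pi)=\operatorname{erf}\big(a(x)e^{-\lambda s}\big)+o(1)$$
uniformly in $x\in\mathcal B$, where $a(x)$ is computed from that flow. For the interface (1.3), we obtain cutoff at time $\frac{2\chi}{\pi^2}n^2\log n$, with window $n^2$ and a Gaussian profile. Here $\chi$ is the variance of the law proportional to $e^{-\psi}$.

There are three limitations. Assumption 1.2 excludes $A=\mathrm{Id}$, so our criterion does not contain that of [Ped26]. The Hessian bound excludes quartic potentials. Finally, for starting points with $a(x)\to0$ we prove that mixing occurs before $t_*$, but we do not decide whether it is abrupt.

Section 2 treats defective curvature. Section 3 proves the linear response estimates on which the criterion rests. Section 4 contains the cutoff theorems and the examples.

### 1.5 Earlier work

Cutoff at a time of the form $\frac{\log n}{2\lambda}$ is known for rigid positively curved diffusions [CF24], and for the Gibbs sampler of (1.3) with convex $\psi$ [CLL22]. Gaussian profiles are known for the symmetric exclusion process [Lac16, GJMM21, Che26]. We know of no earlier cutoff result for the non-convex models of Section 1.2.

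Several of our tools have precedents. The proof of Theorem 2.4 follows the $H^{-1}$ argument of the two-scale approach [GOVW09]. We replace its block decomposition by a decomposition into tilts, in the spirit of [Eld18, Aus19]. Theorem 3.2 is a Boltzmann–Gibbs principle [BR84]. We prove it by concentration of a Stein kernel, as in second-order Poincaré inequalities [Cha09]. The profile uses Yau's relative entropy method [Yau91], which was applied to cutoff in [GJMM21].

**Notation.** The constants $c,C>0$ depend only on $K$ and may change from line to line. We always take $n$ large. Terms $o(1)$ are uniform in $x\in\mathcal B$. For a random vector $Y$, we write $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. We set
$$|w|_A^2=w\cdot Aw,\qquad I(\mu|\nu)=\int\Big|\nabla\log\frac{d\mu}{d\nu}\Big|_A^2d\mu,\qquad b_t=\sqrt n\,e^{-\lambda t}.$$
Once $\kappa$ is chosen, $\Pi$ is the orthogonal projection onto $E_\kappa$, $\Pi^\perp=\mathrm{Id}-\Pi$ and $r=\dim E_\kappa$. We fix a vector $v$ with $Av=\lambda\Sigma v$ and $v\cdot\Sigma v=1$.

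## 2 Emergent defective curvature

Assumptions 1.1 and 1.2 hold throughout this section.

We first recall some consequences of (1.5), for which see [BGL14]. The measure $\pi$ satisfies the Poincaré inequality with constant $K$, Gaussian concentration, and Talagrand's inequality $W_2^2\le2K\mathcal H$ for the Euclidean distance. Since $A\succeq\mathrm{Id}$, the semigroup contracts entropy by the factor $e^{-2t/K}$. It also maps $L^p(\pi)$ to $L^2(\pi)$ with norm one when $p=1+e^{-2t/K}$.

Write $\mathcal D(\mu)=\log\|d\mu/d\pi\|_{L^2(\pi)}$, so that $\mathcal H(\mu|\pi)\le2\mathcal D(\mu)$. If $\varphi:E\to\mathbb R^k$ is $1$-Lipschitz and $\pi\varphi=0$, then
$$\mu|\varphi|^2\le4K\mathcal H(\mu|\pi)+2Kk,\tag{2.1}$$
$$\mu\big(|\varphi|\ge\sqrt{Kk}+u\big)\le\exp\big(\mathcal D(\mu)-u^2/4K\big).\tag{2.2}$$
The first bound combines the Talagrand and Poincaré inequalities. The second combines concentration and Cauchy–Schwarz. Interpolating $L^p$ between $L^1$ and $L^2$ gives
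$$\mathcal D(\mu P_t)\le2e^{-2t/K}\mathcal D(\mu).\tag{2.3}$$
The Cramér–Rao and Poincaré inequalities give $K^{-1}\mathrm{Id}\preceq\Sigma\preceq K\,\mathrm{Id}$.

Call $\mu$ *regular* if it has a smooth positive density, a finite second moment, and $I(\mu|\pi)<\infty$. If $\mu$ has finite entropy, then $\mu P_t$ is regular for almost every $t$. Moreover $t\mapsto\mathcal H(\mu P_t|\pi)$ is absolutely continuous, with derivative $-I(\mu P_t|\pi)$.

The next lemma is proved in Appendix A.

**Lemma 2.1.** *Let $t_0=1/\|A\|_{\rm op}$. Then $t_0\le Cn^{-1/K}$, and for $X_0=x\in\mathcal B$,*
$$\sup_{t\le t_0}\mathbb E\,\mathrm d(X_t,x)^2\le Cnt_0,\qquad\mathcal H(\delta_xP_{t_0}|\pi)\le Cn.$$

Let $M$ be a large constant. Condition $\delta_xP_{t_0}$ on the event that its density with respect to $\pi$ is at most $e^{Mn}$. By the entropy bound, the complement has probability at most $C/M$. We denote by $(\mu_t^M)_{t\ge t_0}$ the evolution of the conditioned law. It has a bounded density with respect to $\pi$, and
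$$\mathrm{TV}(\mu^M_t,\delta_xP_t)\le\frac CM,\qquad\mu_t^M\le2\delta_xP_t,\qquad\mathcal D(\mu^M_t)\le2Mn\,e^{-2(t-t_0)/K}.\tag{2.4}$$

### 2.1 Smoothing the slow modes

Let $\mu$ be regular and $X\sim\mu$. Put
$$\xi=\nabla\log\frac{d\mu}{d\pi}(X),\qquad I=I(\mu|\pi),\qquad J=\frac I\kappa+r.$$
Then $\|\xi\|^2\le I$ and $\|\Pi^\perp\xi\|^2\le I/\kappa$. For a smooth Lipschitz vector field $\varphi$, integration by parts gives
$$\mathbb E[\varphi(X)\cdot\nabla U(X)]=\mathbb E[\varphi(X)\cdot\xi]+\mathbb E\operatorname{div}\varphi(X).\tag{2.5}$$

**Lemma 2.2.** *For every positive semidefinite matrix $\Xi$ and every $\kappa\ge1$,*
$$\|\Xi^{1/2}\nabla U(X)\|^2\le\|\Xi^{1/2}\xi\|^2+2K\operatorname{tr}\Xi,\tag{2.6}$$
$$\mathcal H(\mu|\pi)\le C\big(\|\Pi\nabla U(X)\|^2+J+\sqrt{JI}\big).\tag{2.7}$$

*Proof.* Let $\xi_0=\xi-\nabla U(X)$, which is the score of $X$ with respect to Lebesgue measure. Expanding the square and using (2.5) gives
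$$\|\Xi^{1/2}\xi_0\|^2+\|\Xi^{1/2}\nabla U(X)\|^2=\|\Xi^{1/2}\xi\|^2+2\,\mathbb E\operatorname{tr}(\Xi\nabla^2U(X)).$$
This proves (2.6). It also shows that $\|\Pi\xi_0\|^2\le I+2Kr$.

Let $G$ be an independent standard Gaussian vector in $E_\kappa$. Let $p$ be the Lebesgue density of $Z=X+G$. Then $\nabla\log p(Z)=\mathbb E[\xi_0|Z]$ and $\Pi\nabla\log p(Z)=-\mathbb E[G|Z]$. Hence
$$\zeta:=\nabla\log p(Z)+\Pi^\perp\nabla U(Z)=\mathbb E\big[-G+\Pi^\perp\xi+\Pi^\perp(\nabla U(Z)-\nabla U(X))\,\big|\,Z\big],$$
and therefore
$$\|\zeta\|^2\le CJ.\tag{2.8}$$

The Fisher information of $X+\sqrt uG$ along $E_\kappa$ is at most
$$\min(\|\Pi\xi_0\|^2,r/u)\le\|\Pi\xi_0\|\sqrt{r/u}.$$
Apply de Bruijn's identity conditionally on $\Pi^\perp X$. It shows that the differential entropy of $Z$ exceeds that of $X$ by at most $\sqrt r\,\|\Pi\xi_0\|$. Also $|\mathbb E[U(Z)-U(X)]|\le Kr/2$. Thus
$$\mathcal H(\mu|\pi)\le\mathcal H(\operatorname{law}Z|\pi)+C(J+\sqrt{JI}).\tag{2.9}$$
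By (1.5), $\mathcal H(\operatorname{law}Z|\pi)\le\frac K2\|\zeta+\Pi\nabla U(Z)\|^2$. Since $\|\nabla U(Z)-\nabla U(X)\|\le K\sqrt r$, we obtain (2.7). ∎

For the rest of this section we add Assumption 1.4. Let $\Lambda(\theta)=\log\pi(e^{\theta\cdot x})$. The mean of $\pi_\theta$ is $m(\theta)=\nabla\Lambda(\theta)$, and its covariance is $\Gamma_\theta=\nabla^2\Lambda(\theta)$. We have
$$K^{-1}\mathrm{Id}\preceq\Gamma_\theta\preceq K\,\mathrm{Id},\qquad\mathcal H(\pi_{\theta+w}|\pi_\theta)=\int_0^1u\;w\cdot\Gamma_{\theta+uw}w\,du.\tag{2.10}$$
The next lemma says that a measure with moderate Fisher information is close to a mixture of slow tilts.

**Lemma 2.3.** *Let $\mu$ be regular, $X\sim\mu$ and $\theta\in E$. Put $I=I(\mu|\pi_\theta)$ and $J=I/\kappa+r$. Let $G,G'$ be standard Gaussian vectors in $E_\kappa$, independent of each other and of $X$, and set*
$$\Theta=\Pi(\nabla U(X+G)-\theta)+G'.$$
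*Then*
$$\|\Theta-\Pi(\nabla U(X)-\theta)\|\le C\sqrt r,\qquad\|\Sigma^{1/2}\Theta\|\le\sqrt{I/\lambda}+C\sqrt r,\tag{2.11}$$
$$\|\Pi(X-m(\theta+\Theta))\|+|\mathbb EX-\mathbb E\,m(\theta+\Theta)|\le C\sqrt J,\tag{2.12}$$
$$\mathcal H(\mu|\pi_\theta)\le\mathbb E\,\mathcal H(\pi_{\theta+\Theta}|\pi_\theta)+C(J+\sqrt{JI}).\tag{2.13}$$

*Proof.* Lemma 2.2 did not use the centering of $\pi$. Of the matrix $\Sigma$ we will use only that $K^{-1}\mathrm{Id}\preceq\Sigma\preceq K\,\mathrm{Id}$ and $\Sigma\preceq A/\lambda$. We may therefore replace $U$ by $U-\theta\cdot x$ and assume $\theta=0$.

The first bound in (2.11) is immediate. The second follows from (2.6) with $\Xi=\Pi\Sigma\Pi$.

Keep the notation of the previous proof, and let $\nu_\Theta$ be the law of $Z$ given $\Theta$. Its density is proportional to $p(z)\exp(-|\Theta-\Pi\nabla U(z)|^2/2)$. Hence
$$\nabla\log\frac{d\nu_\Theta}{d\pi_\Theta}(Z)=\zeta+(\nabla^2U(Z)-\mathrm{Id})G'.$$
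By (2.8) and Assumption 1.4, $\mathbb E\,\mathcal H(\nu_\Theta|\pi_\Theta)\le CJ$. Talagrand's inequality then gives $\|\mathbb E[Z|\Theta]-m(\Theta)\|\le C\sqrt J$. Together with (2.1) for $\pi_\Theta$, this proves (2.12).

By convexity of relative entropy,
$$\mathcal H(\operatorname{law}Z|\pi)\le\mathbb E\Big[\mathcal H(\nu_\Theta|\pi_\Theta)+\mathcal H(\pi_\Theta|\pi)+\Theta\cdot\big(\mathbb E[Z|\Theta]-m(\Theta)\big)\Big].$$
Since $\|\Theta\|\le C(\sqrt I+\sqrt r)$, (2.13) follows from (2.9). ∎

### 2.2 The macroscopic flow

Let $F$ be the Legendre transform of $\Lambda$. By (2.10), it is $K^{-1}$-convex and $\nabla F=m^{-1}$ is $K$-Lipschitz. For $x\in\mathcal B$, define
$$\dot\rho_t=-A\theta_t,\qquad\theta_t=\nabla F(\rho_t),\qquad\rho_0=x.\tag{2.14}$$
Then $F(\rho_t)=\mathcal H(\pi_{\theta_t}|\pi)$ and $\frac d{dt}F(\rho_t)=-|\theta_t|_A^2$. Also $F(x)\le Cn$.

**Theorem 2.4.** *Suppose Assumptions 1.1, 1.2 and 1.4 hold, and let $\delta=1/(2K+2)$. For $X_0=x\in\mathcal B$ and all $t\ge0$,*
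$$\|\mathrm d(X_t,\rho_t)\|\le Cn^{1/2-\delta}.$$
*Consequently, for $x,y\in\mathcal B$, the Wasserstein distance associated with $\mathrm d$ satisfies*
$$W_2(\delta_xP_t,\delta_yP_t)\le e^{-t/K}\mathrm d(x,y)+Cn^{1/2-\delta}.$$
*Moreover, for all $t\ge t_0$,*
$$\int_t^{t+1}\mathcal H(\mu_s^M|\pi_{\theta_s})\,ds\le C_M\,n^{1-\delta}.\tag{2.15}$$

*Proof.* Take $\kappa=n^{2\delta}$, so that $r\le Kn/\kappa$ and $t_0\le C/\kappa$. We have $\mathrm d(\rho_t,x)^2\le tF(x)$, so Lemma 2.1 settles the times $t\le t_0$.

For $t\ge t_0$, let $X_t$ have law $\mu_t$, equal to either $\delta_xP_t$ or $\mu_t^M$. In the second case, constants may depend on $M$. Put $I_t=I(\mu_t|\pi)$. The entropy bound at time $t_0$ gives $\int_{t_0}^\infty I_t\,dt\le Cn$ and $\|X_t\|^2\le Cn$.

Let $\Theta$ be given by Lemma 2.3 for $\mu_t$ and $\theta=0$. Set
$$\Psi_t=\|A^{-1/2}\Pi(X_t-\rho_t)\|^2,\qquad h_t=\|\Theta-\theta_t\|,\qquad q_t^2=\frac{I_t+|\theta_t|_A^2}\kappa+r.$$
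Then $\int_t^{t+1}q_s^2\,ds\le Cn/\kappa$. By (2.11) and (2.12), the following hold up to errors of $L^2$ norm at most $Cq_t$:
$$\Pi(\nabla U(X_t)-\theta_t)\approx\Theta-\theta_t,\qquad\Pi(X_t-\rho_t)\approx\Pi(m(\Theta)-m(\theta_t)).$$
In particular $\Psi_t\le C(h_t^2+q_t^2)$. Itô's formula and the strong monotonicity of $m$ give
$$\begin{aligned}\dot\Psi_t&=-2\,\mathbb E\big[(X_t-\rho_t)\cdot\Pi(\nabla U(X_t)-\theta_t)\big]+2r\\&\le-\tfrac2Kh_t^2+Cq_th_t+Cq_t^2\\&\le-c\Psi_t-ch_t^2+Cq_t^2.\end{aligned}$$
Therefore $\Psi_t+\int_t^{t+1}h_s^2\,ds\le Cn/\kappa$. The fast modes contribute at most $\|X_t-\rho_t\|^2/\kappa\le Cn/\kappa$ to $\mathbb E\,\mathrm d(X_t,\rho_t)^2$. This proves the first claim.

The second claim follows because $F$ is $K^{-1}$-convex and $A\succeq\mathrm{Id}$, so that the flow (2.14) contracts $\mathrm d$ at rate $1/K$.

For the last claim, use the identity $\mathcal H(\nu|\pi_\theta)=\mathcal H(\nu|\pi)-\theta\cdot\int y\,d\nu(y)+\Lambda(\theta)$. Together with (2.10), (2.12) and (2.13), it gives
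$$\mathcal H(\mu_t|\pi_{\theta_t})\le\tfrac K2h_t^2+Cq_t\big(q_t+\sqrt{I_t}+|\theta_t|\big).$$
By Cauchy–Schwarz, the integral of the right-hand side over a unit interval is at most $Cn/\sqrt\kappa$. ∎

## 3 Linear response

We now work under Assumptions 1.1–1.3. If $\pi$ were Gaussian, we would have $x=\Sigma\nabla U(x)$. We show that this relation remains approximately true on the slow modes.

Let $Q_s$ be the semigroup of (1.4) with $A$ replaced by $\mathrm{Id}$, and let $Z_s^x$ be its stochastic flow. For $\tau\ge0$, set
$$q(x)=\mathbb EZ^x_\tau,\qquad S(x)=\int_0^\tau\mathbb E[D_xZ_s^x]\,ds.$$
Let $S_\theta$ be defined in the same way from the potential $U-\theta\cdot x$.

**Lemma 3.1.** *For every smooth $g\in L^2(\pi)$ with $\nabla g\in L^1(\pi)$,*
$$\int g(x)\,(x-q(x))\,d\pi=\int S\,\nabla g\,d\pi.\tag{3.1}$$
*Moreover $\|S\|_{\rm op}\le e^{K\tau}$, $\|\pi S-\Sigma\|_{\rm op}\le Ke^{-\tau/K}$, and*
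$$|(S_\theta(x)-S(y))w|\le e^{2K\tau}|w|_*\,(|x-y|+|\theta|).\tag{3.2}$$
*Finally, for every probability measure $\mu$,*
$$|\mu q|^2\le2Ke^{-2\tau/K}\mathcal H(\mu|\pi),\qquad\mu|\Pi q|^2\le4Ke^{-2\tau/K}\big(\mathcal H(\mu|\pi)+r\big).\tag{3.3}$$

*Proof.* The vector $w_s=D_xZ_s^x\,w$ solves $\dot w_s=-\nabla^2U(Z_s^x)w_s$. Hence $|w_s|\le e^{Ks}|w|$ and $|w_s|_*\le e^{Ks}|w|_*$. The first bound gives $\|S\|_{\rm op}\le e^{K\tau}$.

Couple synchronously the tilted flow from $x$ and the untilted flow from $y$. Their distance is at most $e^{Ks}(|x-y|+|\theta|)$. By Assumption 1.3, the difference $e_s$ of the two tangent vectors satisfies
$$|\dot e_s|\le K|e_s|+Ke^{2Ks}|w|_*(|x-y|+|\theta|).$$
Gronwall's lemma gives (3.2).

For linear $\varphi$ and compactly supported $g$, we have $\pi[g(\varphi-Q_\tau\varphi)]=\int_0^\tau\pi[\nabla g\cdot\nabla Q_s\varphi]\,ds$. This is (3.1), and it extends to general $g$ by truncation. Taking $g$ linear and using the spectral gap of $Q_s$ gives the bound on $\pi S-\Sigma$.

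Put $\sigma^2=Ke^{-2\tau/K}$. The vector $\mu q$ is the mean of $\mu Q_\tau$. Talagrand's inequality and entropy decay thus give the first bound in (3.3). By the Gibbs variational principle, that bound implies $\pi(e^{w\cdot q})\le e^{\sigma^2|w|^2/2}$ for all $w$. Averaging over a Gaussian $w\in E_\kappa$ gives $\pi(e^{|\Pi q|^2/4\sigma^2})\le2^{r/2}$. The entropy inequality now yields the second bound. ∎

**Theorem 3.2.** *Suppose Assumptions 1.1–1.3 hold, and let $c_0=1/(4K^2)$. Let $\mu$ be regular with $d\mu/d\pi$ bounded, let $X\sim\mu$, and put $I=I(\mu|\pi)$. For every $\kappa\ge1$,*
$$|\mathbb EX-\Sigma\,\mathbb E\nabla U(X)|\le C\sqrt I\,\Big(\kappa^{-c_0}+\kappa^{2K}\sqrt{\tfrac{1+\mathcal H(\mu|\pi)}n}\Big).\tag{3.4}$$
*If in addition $\kappa^{12K}\le n$ and $\mathcal D(\mu)\le n\kappa^{-6K}$, then*
$$\big\|\Pi\big(X-\Sigma\Pi\nabla U(X)\big)\big\|\le C\big(\kappa^{-c_0}\sqrt I+\kappa^K\big).\tag{3.5}$$

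*Proof.* Choose $\tau$ with $e^{K\tau}=\kappa^{1/4}$, so that $e^{-\tau/K}=\kappa^{-c_0}$. Write $f=d\mu/d\pi$ and $\bar S=S-\pi S$. We split
$$S\xi=\Sigma\Pi\xi+\bar S\Pi\xi+\big[(\pi S-\Sigma)\Pi\xi+S\Pi^\perp\xi\big].\tag{3.6}$$
By Lemma 3.1, the bracket has $L^2$ norm at most $C\kappa^{-c_0}\sqrt I$. By (3.2), for each unit vector $w\in E_\kappa$ the map $\bar Sw$ is Lipschitz with constant $K\kappa^{K+1/2}/\sqrt n$.

*Proof of (3.4).* Taking $g=f$ in (3.1) gives $\mathbb EX=\mu q+\mathbb E[S\xi]$. By (2.5), $\mathbb E\xi=\mathbb E\nabla U(X)$. By (3.3) and (1.5), $|\mu q|\le C\kappa^{-c_0}\sqrt I$. Also $\|\Sigma\Pi^\perp\xi\|\le C\sqrt{I/\kappa}$.

It remains to bound $\mathbb E[\bar S\Pi\xi]$. Let $w'$ be a unit vector. Apply (2.1) to $w'\cdot\bar Sw$, with $w$ running over an orthonormal basis of $E_\kappa$. This gives
$$\|\Pi\bar S^Tw'\|\le C\kappa^{2K}\sqrt{(1+\mathcal H(\mu|\pi))/n},$$
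and Cauchy–Schwarz concludes.

*Proof of (3.5).* Let $Y=\Pi(x-\Sigma\Pi\nabla U(x))$, evaluated at $X$. As a function of $x$, it is $C$-Lipschitz, $E_\kappa$-valued and centered under $\pi$. Apply (3.1) with $g=fY_j$ for each coordinate $Y_j$ of $Y$. Apply also (2.5) with $\varphi=\Pi\Sigma Y$. Since $DY$ has rank at most $r$, we get
$$\mathbb E[Y\cdot X]=\mathbb E[Y\cdot(q+S\xi)]+O(\kappa^{1/4}r),\qquad\mathbb E[Y\cdot\Sigma\Pi\nabla U]=\mathbb E[Y\cdot\Sigma\Pi\xi]+O(r).$$
Subtracting, and using (3.3) and (3.6),
$$\|Y\|^2\le C\|Y\|\big(\kappa^{-c_0}\sqrt I+\sqrt r\big)+C\kappa^{1/4}r+\mathbb E\big[|Y|\,\|\Pi\bar S\Pi\|_{\rm op}\,|\xi|\big].\tag{3.7}$$

The map $\Pi\bar S\Pi$ is centered and takes values in a space of dimension $r^2$. It is $C\kappa^{2K}/\sqrt n$-Lipschitz for the Hilbert–Schmidt norm. Our hypotheses give $n\kappa^{-6K}\ge\sqrt n\ge cr^2$. Apply (2.2) with $u^2=8Kn\kappa^{-6K}$. It shows that $\|\Pi\bar S\Pi\|_{\rm op}\le C/\kappa$ outside an event of probability at most $e^{-\sqrt n}$.

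On that event we use $\|\bar S\|_{\rm op}\le2\kappa^{1/4}$ and the bound $\mathbb E|Y|^4\le Cn^2$, which also follows from (2.2). By Hölder's inequality, the last term of (3.7) is at most $C(\|Y\|+1)\sqrt I/\kappa$. Solving (3.7) for $\|Y\|$ gives (3.5). ∎

**Corollary 3.3.** *Suppose also that Assumption 1.4 holds. Then for all $\theta,w\in E$ and $\kappa\ge1$,*
$$|(\Gamma_\theta-\Sigma)w|\le K|\Pi^\perp w|+C\big(\kappa^K|\theta|/\sqrt n\big)^c|w|.\tag{3.8}$$
*In particular, $|(\Gamma_\theta-\Sigma)w|\le o(1)|w|_A$, uniformly for bounded $|\theta|$.*

*Proof.* Since $\|\Gamma_\theta-\Sigma\|_{\rm op}\le K$, we may assume that $w\in E_\kappa$ and that $y:=\kappa^K|\theta|/\sqrt n\in(0,1]$. The proof of Lemma 3.1 gives $\|\pi_\theta S_\theta-\Gamma_\theta\|_{\rm op}\le Ke^{-\tau/K}$. By (2.10) and Talagrand's inequality, $W_2(\pi_\theta,\pi)\le K|\theta|$. Hence (3.2) yields
$$|(\Gamma_\theta-\Sigma)w|\le C(e^{-\tau/K}+e^{2K\tau}y)|w|.$$
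Choose $\tau$ to make the two terms equal. For the last assertion, use $|\Pi^\perp w|\le|w|_A/\sqrt\kappa$ and let $\kappa$ grow slowly with $n$. ∎

## 4 Applications to cutoff

### 4.1 The cutoff criterion

The log-Sobolev inequality gives entropy decay at rate $2/K$. We first improve this to the exact rate $2\lambda$, down to entropies of order one. The loss over the whole time interval is only a constant factor.

**Lemma 4.1.** *Under Assumptions 1.1–1.3, there is $\eta_0=\eta_0(K)\in(0,1)$ with the following property. Fix $\eta\in(0,\eta_0]$ and set $t_1=t_*-\frac2\lambda\log\frac1\eta$. Let $X_0\sim\mu_0$, where $d\mu_0/d\pi$ is bounded and $\mathcal D(\mu_0)\le\eta^2n$. Then, for large $n$,*
$$\mathcal H(\mu_0P_t|\pi)\le C\eta^2b_t^2\quad\text{for }t\le t_1,\qquad\Big\|v\cdot X_{t_1}-\frac{v\cdot X_0}{\eta^2\sqrt n}\Big\|\le C\eta^{c-1}.$$

*Proof.* Write $H_t$ and $I_t$ for the entropy and Fisher information of $\mu_0P_t$ relative to $\pi$. Put
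$$\beta_t=\eta b_t,\qquad\kappa_t=\min\big(e^{t/K}/\eta,\ \beta_t\big)^{1/(12K)},\qquad\epsilon_t=\kappa_t^{-c_0}.$$
Note that $\beta_{t_1}=1/\eta$. On $[0,t_1]$ we have $\kappa_t\ge\eta^{-1/(12K)}$ and $\dot\epsilon_t\le\lambda\epsilon_t$. The function $\kappa_t$ changes by a bounded factor on each unit interval. Moreover,
$$\int_0^{t_1}\big(\epsilon_t+\beta_t^{-1/2}\big)\,dt\le C\eta^c,\tag{4.1}$$
and the same bound holds for the sum over integer times.

By (2.3), if $\eta_0$ is small then (3.5) applies at time $t$ for every $\kappa\le\kappa_{\lfloor t\rfloor}$. For such a $\kappa$, write $V=\Pi\nabla U(X_t)$ and $Y=\Pi(X_t-\Sigma V)$. Define $u_t=\|A^{-1/2}\Pi X_t\|^2$, where the projection is taken at level $\kappa_{\lfloor t\rfloor}$.

*Step 1: the slow modes control the entropy.* Since $V\cdot\Sigma V=V\cdot(\Pi X_t-Y)$, we have $\|V\|\le K(\|\Pi X_t\|+\|Y\|)$. Inserting this and (3.5) into (2.7) gives
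$$H_t\le C\kappa u_t+C\kappa^{-c_0}I_t+C\kappa^{2K}.$$
Take for $\kappa$ a constant so large that $C\kappa^{-c_0}\le1/(4\lambda)$. This is allowed if $\eta_0$ is small. We obtain
$$I_t\ge4\lambda H_t-C(u_t+1).\tag{4.2}$$

*Step 2: a Lyapunov function.* From now on, $\kappa=\kappa_{\lfloor t\rfloor}$. Between integer times, Itô's formula gives
$$\dot u_t=-2\,\mathbb E[\Pi X_t\cdot V]+2r\le-2\|\Sigma^{1/2}V\|^2+2\|Y\|\|V\|+2r.$$
Since $\|A^{-1/2}\Sigma^{1/2}\|_{\rm op}^2=1/\lambda$, we also have $\sqrt{u_t}\le\lambda^{-1/2}\|\Sigma^{1/2}V\|+\|Y\|$. By (2.6), $\|V\|^2\le I_t+2Kr$. Together with (3.5), these bounds give, for a constant $C_1\ge1$,
$$\dot u_t\le-2\lambda u_t+C_1\epsilon_tI_t+C\kappa_t^{3K}.$$

Set $\Phi_t=u_t+4C_1\epsilon_tH_t$. Using $\dot H_t=-I_t$, then (4.2) and $\kappa_t^{3K}\le\beta_t$, we find
$$\begin{aligned}\dot\Phi_t&\le-2\lambda u_t-3C_1\epsilon_tI_t+4C_1\lambda\epsilon_tH_t+C\beta_t\\&\le-(2\lambda-C\epsilon_t)\Phi_t+C\beta_t.\end{aligned}$$
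At an integer time the projection changes. By (2.1), the resulting jump of $\Phi$ is at most
$$C(H_t+\kappa_t^K)/\kappa_t\le C\epsilon_t\Phi_t+C\beta_t.$$
Also $H_0\le2\beta_0^2$, so $\Phi_0\le C\beta_0^2$. Gronwall's lemma for $\Phi_t/\beta_t^2$, together with (4.1), gives $u_t\le\Phi_t\le C\beta_t^2$.

Now (4.2) reads $\dot H_t\le-4\lambda H_t+C\beta_t^2$. This proves $H_t\le C\beta_t^2$. It follows that
$$\int_t^{t+1}\sqrt{I_s}\,ds\le C\beta_t\qquad\text{for }t\le t_1.\tag{4.3}$$

*Step 3: the slowest mode.* Let $e_t=v\cdot X_t-\Sigma v\cdot\nabla U(X_t)$. For a real Brownian motion $B'$,
$$d(v\cdot X_t)=-\lambda\,v\cdot X_t\,dt+\lambda e_t\,dt+\sqrt{2\lambda}\,dB'_t.$$
We decompose
$$e_t=v\cdot Y+\Pi^\perp v\cdot(X_t-\Sigma V)-\Pi^\perp\Sigma v\cdot\nabla U(X_t).$$
The first term is bounded by (3.5). For the second, use (2.1) and $|\Pi^\perp v|\le|Av|/\kappa\le C/\kappa$. For the third, use (2.6) with a matrix $\Xi$ of rank one. Altogether $\|e_t\|\le C(\epsilon_t\sqrt{I_t}+\sqrt{\beta_t})$.

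We have $e^{-\lambda(t_1-t)}=1/(\eta\beta_t)$. Duhamel's formula, (4.1) and (4.3) therefore give
$$\|v\cdot X_{t_1}-e^{-\lambda t_1}v\cdot X_0\|\le1+\frac C\eta\int_0^{t_1}\frac{\epsilon_t\sqrt{I_t}+\sqrt{\beta_t}}{\beta_t}\,dt\le C\eta^{c-1}.$$
Since $e^{\lambda t_1}=\eta^2\sqrt n$, the lemma follows. ∎

**Theorem 4.2.** *Consider a sequence of diffusions (1.4), with $n\to\infty$, that satisfy Assumptions 1.1–1.3 for a fixed $K$. Then for every $s\ge0$,*
$$\limsup_{n\to\infty}\mathsf{tv}(t_*+s)\le Ce^{-cs},\qquad\liminf_{n\to\infty}\mathsf{tv}(t_*-s)\ge1-Ce^{-cs}.$$
*In particular, the worst-case mixing time over $\mathcal B$ is $t_{\rm mix}(\varepsilon)=\frac{\log n}{2\lambda}+O_{K,\varepsilon}(1)$, and cutoff occurs.*

*Proof.* It suffices to treat large $s$.

*Upper bound.* Let $x\in\mathcal B$ and $u=\frac K2\log(2M/\eta_0^2)$. By (2.4), Lemma 4.1 applies to $\mu^M_{t_0+u}$ with $\eta=\eta_0$. Hence $\mathcal H(\mu^M_{t_0+u+t_*}|\pi)\le C$. Entropy decay and Pinsker's inequality give
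$$\mathrm{TV}(\delta_xP_{t_*+s},\pi)\le C/M+C\sqrt M\,e^{-s/K}.$$
Choose $M=e^{2s/(3K)}$.

*Lower bound.* Let $\eta=e^{-\lambda s/2}$, so that $t_1=t_*-s$. Put $c_1=1/(4K)$ and
$$\mathcal E=\mathcal B\cap\{x:v\cdot x\ge c_1\eta\sqrt n\}.$$
Consider the translate of $\pi$ by $2c_1\eta\sqrt n\,\Sigma v$. By the Hessian bound, its entropy relative to $\pi$ is at most $2K^2c_1^2\eta^2n$. By concentration, it gives mass at least $1/2$ to $\mathcal E$. The entropy inequality then yields $\pi(\mathcal E)\ge e^{-\eta^2n}$ for large $n$.

Thus Lemma 4.1 applies to $\mu_0=\pi(\cdot\,|\,\mathcal E)$. By Chebyshev's inequality, the half-space $\{v\cdot x\ge c_1/(2\eta)\}$ has probability at least $1-C\eta^c$ under $\mu_0P_{t_1}$. Its probability under $\pi$ is at most $C\eta^2$. Since $\mu_0$ is supported in $\mathcal B$, convexity of total variation concludes the proof. ∎

### 4.2 The cutoff profile

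Under Assumption 1.4, define the amplitude of $x\in\mathcal B$ from the flow (2.14) by
$$a(x)=\tfrac12\sqrt{F(\rho_{t_*})}.$$

**Theorem 4.3.** *Suppose Assumptions 1.1–1.4 hold for a fixed $K$. Then for every $s\in\mathbb R$, as $n\to\infty$,*
$$\sup_{x\in\mathcal B}\Big|\mathrm{TV}(\delta_xP_{t_*+s},\pi)-\operatorname{erf}\big(a(x)e^{-\lambda s}\big)\Big|\longrightarrow0.$$
*Moreover,*
$$\frac{|v\cdot x|}{\sqrt{8n}}-C\Big(\frac{|x|}{\sqrt n}\Big)^{1+c}\le a(x)\le C,\tag{4.4}$$
*and in particular $c\le\sup_{\mathcal B}a\le C$.*

*Proof.* Lemma A.1 proves (4.4). Taking for $x$ a small multiple of $\sqrt n\,\Sigma v$ gives $\sup_{\mathcal B}a\ge c$. The same lemma shows that, for $t\ge1$,
$$|\theta_t|_A^2+\int_t^\infty|\dot\theta_u|^2\,du\le Cb_t^2.\tag{4.5}$$

By (2.4), it suffices to prove the limit with $\mu_t=\mu_t^M$ in place of $\delta_xP_t$, for each fixed large $M$. In this proof, constants $C$ may depend on $M$. Let $X_t\sim\mu_t$ and put
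$$R_t=\mathcal H(\mu_t|\pi_{\theta_t}),\qquad I_t=I(\mu_t|\pi_{\theta_t}),\qquad g_t=\mathbb E\nabla U(X_t)-\theta_t.$$
By (2.5), $|g_t|_A^2\le I_t$ and $I(\mu_t|\pi)=I_t+2g_t\cdot A\theta_t+|\theta_t|_A^2$.

We differentiate $R_t=\mathcal H(\mu_t|\pi)-\theta_t\cdot\mathbb EX_t+\Lambda(\theta_t)$ and use $A\theta_t=-\Gamma_{\theta_t}\dot\theta_t$. This gives
$$\dot R_t=-I_t-\dot\theta_t\cdot\Delta_t,\qquad\Delta_t:=\mathbb EX_t-m(\theta_t)-\Gamma_{\theta_t}g_t.\tag{4.6}$$

*Step 1: a defective log-Sobolev inequality with the sharp constant.* Let $T=\frac\delta{4K}\log n$ and $\delta_1=\delta/(4K^2)$. For $t\ge T$, (2.4) and (4.5) give
$$\mathcal D(\mu_t)+|\theta_t|^2\le Cn^{1-2\delta_1}.$$
Take $\kappa\le n^{\delta_1/(2K)}$. Let $\Theta$ and $J$ be given by Lemma 2.3 for $\mu_t$ and $\theta_t$. Apply (2.2) to $\Pi\nabla U$, and Gaussian tail bounds to $G$ and $G'$. For a large enough $C$, we get
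$$\mathbb E\big[|\Theta|^2;\ |\Theta|>Cn^{1/2-\delta_1}\big]\le1.$$
Since $\Theta\in E_\kappa$, (3.8) then gives
$$\Big\|\sup_{0\le u\le1}|(\Gamma_{\theta_t+u\Theta}-\Sigma)\Theta|\Big\|\le Cn^{-c}\|\Theta\|+C.\tag{4.7}$$

Combine this with (2.10), (2.11) and (2.13), taking $\kappa$ to be a large constant. For every $\epsilon>0$, all large $n$ and almost every $t\ge T$, we obtain
$$I_t\ge(2\lambda-\epsilon)R_t-C_\epsilon.\tag{4.8}$$

*Step 2: a polynomial gain.* By (2.11), $g_t=\mathbb E\Theta+O(\sqrt J)$. With (2.12), this gives
$$\Delta_t=\mathbb E\int_0^1(\Gamma_{\theta_t+u\Theta}-\Gamma_{\theta_t})\Theta\,du+O(\sqrt J).$$
For $T\le t\le t_*$ we have $1\le b_t\le\sqrt n$, and we take $\kappa=b_t^{\delta_1/K}$. Then (4.7) yields $|\Delta_t|\le C(b_t^{-\sigma}\sqrt{I_t}+\sqrt{b_t})$, for some $\sigma=\sigma(K)\in(0,\delta]$.

Insert this into (4.6). Young's inequality and (4.8), with $\epsilon$ small, give
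$$\dot R_t\le-(2-\tfrac\sigma2)\lambda R_t+Cb_t^{-\sigma}\big(|\dot\theta_t|^2+b_t^2\big).$$
By (2.15), there is $T'\in[T,T+1]$ with $R_{T'}\le Cn^{1-\delta}\le Cb_{T'}^{2-\sigma}$. Integrating from $T'$ and using (4.5), we get
$$R_t\le Cb_t^{2-\sigma}\qquad\text{for }T+1\le t\le t_*.\tag{4.9}$$

*Step 3: removing the defect.* Fix a large $s_0$ and consider times with $|t-t_*|\le s_0$. On this interval $|\theta_t|_A$ is bounded. So is $\mathcal H(\mu_t|\pi)$: it is non-increasing, and at time $t_*-s_0$ we can use (4.9) and
$$\mathcal H(\mu_t|\pi)\le R_t+F(\rho_t)+|\theta_t|\sqrt{2KR_t}.$$
Now write
$$\Delta_t=\big(\mathbb EX_t-\Sigma\,\mathbb E\nabla U(X_t)\big)+(\Sigma-\Gamma_{\theta_t})g_t+\big(\Sigma\theta_t-m(\theta_t)\big).$$
We bound the first term by (3.4), with $\kappa$ growing slowly, and the other two by Corollary 3.3. This gives $|\Delta_t|\le o(1)(1+\sqrt{I_t})$. Hence
$$\dot R_t\le-(1-o(1))I_t+o(1)\big(1+|\dot\theta_t|^2\big).\tag{4.10}$$

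We first combine (4.10) with (4.8) and (4.9). The result is
$$R_{t_*-\sigma s_0/4}\le Ce^{(2-\sigma)\lambda s_0}\,e^{-(2-\sigma/2)(1-\sigma/4)\lambda s_0}+C+o(1)\le C+o(1),$$
where $C$ does not depend on $s_0$. From that time on, we combine (4.10) with the inequality $I_t\ge2R_t/K$ of Assumption 1.4. If $\sigma s_0/4\ge|s|$, this gives
$$R_{t_*+s}\le Ce^{-(s+\sigma s_0/4)/K}+o(1).$$
Letting $n\to\infty$ and then $s_0\to\infty$, we conclude that $R_{t_*+s}\to0$.

*Step 4: conclusion.* Let $\theta=\theta_{t_*+s}$. By Pinsker's inequality, it remains to compute
$$\mathrm{TV}(\pi_\theta,\pi)=\int\big(1-e^{\theta\cdot y-\Lambda(\theta)}\big)_+\,d\pi(y).$$
Corollary 3.3 gives $\Lambda(u\theta)=\frac{u^2}2\theta\cdot\Sigma\theta+o(1)$ for each $u\in\mathbb R$. Along any subsequence on which $\theta\cdot\Sigma\theta$ converges, the law of $\theta\cdot y$ under $\pi$ therefore converges to the centered Gaussian with that variance. Thus
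$$\mathrm{TV}(\pi_\theta,\pi)=\operatorname{erf}\big(\sqrt{\theta\cdot\Sigma\theta/8}\big)+o(1).$$
By Lemma A.1, $\theta\cdot\Sigma\theta=8a(x)^2e^{-2\lambda s}+o(1)$. ∎

### 4.3 Conservative spin systems

Consider a connected graph with $N$ vertices and degrees at most $K$. Give its edges conductances $c_{ij}\in[1/K,K]$, and its vertices reservoir rates $c_i\in\{0\}\cup[1/K,K]$. Define the symmetric matrix $\mathcal L$ by
$$w\cdot\mathcal Lw=\sum_{\{i,j\}}c_{ij}(w_i-w_j)^2+\sum_ic_iw_i^2,$$
and let $\gamma$ be its smallest non-zero eigenvalue. We require the on-diagonal bound
$$(e^{-t\mathcal L/\gamma})_{ii}\le\frac{Kt^{-K}}N\qquad\text{for all }i\text{ and }0<t\le1.\tag{4.11}$$
By Nash inequalities, (4.11) holds for tori and boxes of fixed dimension, with or without reservoirs on the boundary of the box. It also holds for bounded-degree Cayley graphs of moderate growth, without reservoirs [DS94, DS96].

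Let $U:\mathbb R^N\to\mathbb R$ be smooth, with
$$\sum_j|\partial_{ij}U(x)|\le K,\qquad\sum_{j,k}|\partial_{ijk}U(x)|\le K\qquad\text{for all }i\text{ and }x.\tag{4.12}$$
The interaction may be disordered, of infinite range, and unrelated to the graph. We study
$$dX_t=-\mathcal L\nabla U(X_t)\,dt+\sqrt{2\mathcal L}\,dB_t.$$
With reservoirs, the state space is $\mathbb R^N$. Without them, $\sum_ix_i$ is conserved and the state space is a hyperplane. In both cases, $\pi\propto e^{-U}$ denotes the Gibbs measure on the state space.

**Corollary 4.4.** *Assume (4.11) and (4.12), and suppose that $\pi$ satisfies (1.5). Fix $R$ large enough in terms of $K$. Then the worst-case mixing time over starting points within distance $R\sqrt N$ of the mean of $\pi$ satisfies, as $N\to\infty$,*
$$t_{\rm mix}(\varepsilon)=\frac{\log N}2\,\max_{w\cdot\mathcal Lw>0}\frac{\operatorname{Var}_\pi(w\cdot x)}{w\cdot\mathcal Lw}+O_{K,R,\varepsilon}(1/\gamma).$$
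*If all tilts of $\pi$ satisfy (1.5), then Theorems 2.4 and 4.3 also apply, with $A=\mathcal L/\gamma$.*

*Proof.* We check the assumptions for $A=\mathcal L/\gamma$ and $|\cdot|_*=|\cdot|_\infty$, with a larger value of $K$.

By (4.11), $\Pi_{ii}\le e\,(e^{-\mathcal L/(\gamma\kappa)})_{ii}\le eK\kappa^K/N$. This bounds $\dim E_\kappa$, and it bounds $|w|_\infty/|w|$ on $E_\kappa$.

By the matrix-tree theorem, the product of the non-zero eigenvalues of $\mathcal L$ is at least $K^{-n}$. Since $\|\mathcal L\|_{\rm op}\le3K^2$, the determinant condition holds.

The bounds on $\nabla^2U$ follow from (4.12) and Schur's test. They pass to the hyperplane because the orthogonal projection onto it has norm at most $2$ for $|\cdot|_\infty$. ∎

**Example 4.5 (Ginzburg–Landau model).** Take $U=\sum_i\psi(x_i)$, with $\psi$ as in Section 1.2, and no reservoirs. The canonical ensemble of $\sum_i(\psi(x_i)+s_ix_i)$ satisfies a log-Sobolev inequality uniformly in $N$, the fields $s_i$ and the mean spin. This is the non-interacting case of [KM18, Theorem 1.5]. Hence all our results apply on every graph as above that satisfies (4.11).

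By exchangeability, $\Sigma=\chi_N\mathrm{Id}$ with $\chi_N=\frac12\pi[(x_1-x_2)^2]$. On the torus $(\mathbb Z/\ell\mathbb Z)^d$ with unit conductances, we obtain a Gaussian profile and
$$t_{\rm mix}(\varepsilon)=\frac{d\,\chi_N}{8\pi^2}\,\ell^2\log\ell+O(\ell^2).$$

**Example 4.6 (non-convex interface).** For the Langevin dynamics of (1.3), the increments $x_i=\phi_i-\phi_{i-1}$ follow the dynamics above on a path with one reservoir, at its right end. Their invariant measure is a product. Assumption 1.4 therefore follows from the Holley–Stroock principle and tensorization. Here $\Sigma=\chi\,\mathrm{Id}$ and $\gamma=4\sin^2\frac\pi{4n+2}$. The profile is Gaussian, and
$$t_{\rm mix}(\varepsilon)=\frac{2\chi}{\pi^2}\,n^2\log n+O(n^2).$$

**Example 4.7 (ferromagnets with bounded susceptibility).** Consider a box with boundary reservoirs, and let $\mathcal L_0$ be its graph Laplacian. For fixed $\beta,h>0$, take
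$$U(x)=\tfrac12\,x\cdot(\mathrm{Id}+\beta\mathcal L_0)x-\sum_i\log\cosh(hx_i).$$
Suppose only that the susceptibility $\max_i\sum_j\Sigma_{ij}$ stays below some $\chi$. We check Assumption 1.4 by the argument of [BD24].

For $t\ge0$, let $\mathsf C_t=((1+t)\mathrm{Id}+\beta\mathcal L_0)^{-1}$. Its entries are non-negative and non-increasing in $t$. The measure proportional to $e^{\theta\cdot x-t|x|^2/2}\pi$ is a mixture of Gaussians with covariance $\mathsf C_t$. The mixture is indexed by a ferromagnetic Ising configuration $\omega$, with couplings $h^2\mathsf C_t$ and an external field. Its covariance is
$$\mathsf C_t+h^2\mathsf C_t\operatorname{Cov}(\omega)\,\mathsf C_t.$$
Ising covariances are non-negative by the FKG inequality. They are largest at zero field by [DSS23, Corollary 1.3], and there they increase with the couplings by Griffiths' inequality. The displayed matrix therefore lies entrywise between $0$ and $\Sigma$, and its norm is at most $\chi$.

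Stochastic localization [CE22] gives the following criterion. If this covariance bound holds for all $\theta$ and all $t\le t'$, and $\nabla^2U+t'\,\mathrm{Id}\succeq\mathrm{Id}$, then every tilt satisfies (1.5) with a constant depending only on $\chi$ and $t'$. Here we may take $t'=h^2$. Cutoff with a Gaussian profile thus holds throughout the regime of bounded susceptibility.

## Appendix A. Technical details

*Proof of Lemma 2.1.* Assumption 1.2 with $\kappa=\|A\|_{\rm op}$ gives the bound on $t_0$.

Since $\pi(\nabla U)=0$ and $\int|y|^2d\pi\le Kn$, we have $|\nabla U(y)|\le C(\sqrt n+|y|)$. As $t_0\|A\|_{\rm op}=1$, Gronwall's lemma gives $\|X_t\|^2+\|\nabla U(X_t)\|^2\le Cn$ for $t\le t_0$. The first estimate now follows from
$$A^{-1/2}(X_t-x)=-\int_0^tA^{1/2}\nabla U(X_s)\,ds+\sqrt2B_t.$$

By Girsanov's theorem,
$$\mathcal H\big(\delta_xP_{t_0}\,\big|\,\mathcal N(x,2t_0A)\big)\le\frac14\int_0^{t_0}\mathbb E|\nabla U(X_s)|_A^2\,ds\le Cn.$$
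By the determinant condition, the density of this Gaussian is at most $K^{n/2}$. Hence the differential entropy of $X_{t_0}$ is at least $-Cn$.

Normalize $U$ so that $e^{-U}$ is the density of $\pi$. Then $\pi U$ is the differential entropy of $\pi$, which is at most $Cn$ because $\Sigma\preceq K\,\mathrm{Id}$. Average the inequality
$$U(y)\le U(z)+\nabla U(z)\cdot(y-z)+\tfrac K2|y-z|^2$$
over $z\sim\pi$. This gives $U(y)\le C(n+|y|^2)$. Thus $\mathbb EU(X_{t_0})\le Cn$, and the entropy bound follows. ∎

**Lemma A.1.** *Under Assumptions 1.1–1.4, the flow (2.14) satisfies (4.4) and (4.5). Moreover, for each fixed $s\in\mathbb R$,*
$$\theta_{t_*+s}\cdot\Sigma\theta_{t_*+s}=8a(x)^2e^{-2\lambda s}+o(1).$$

*Proof.* The case $x=0$ is trivial. Otherwise, let $\eta=|x|/\sqrt n\le2K$ and $F_t=F(\rho_t)$. By (2.10), $F_t$ is comparable to $|\theta_t|^2$, and $\dot F_t=-|\theta_t|_A^2\le-2F_t/K$. Hence $|\theta_t|\le Cz_t\sqrt n$, where $z_t=\eta e^{-t/K}$.

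Apply (3.8) to the tilts $u\theta_t$, $0\le u\le1$, with $w=\theta_t$ and $\kappa=\max(1,z_t^{-1/(2K)})$. This gives
$$|\rho_t-\Sigma\theta_t|\le Cz_t^c|\theta_t|_A,\qquad|2F_t-\theta_t\cdot\Sigma\theta_t|\le Cz_t^c|\theta_t|_A^2.\tag{A.1}$$
The second bound implies $\dot F_t\le-(2\lambda-Cz_t^c)F_t$. Therefore $F_t\le C\eta^2b_t^2$, and in particular $a(x)\le C$.

Next,
$$\frac d{dt}|\theta_t|_A^2=-2\,\dot\theta_t\cdot\Gamma_{\theta_t}\dot\theta_t\le-\frac2K|\dot\theta_t|^2.$$
So $|\theta_t|_A^2$ is non-increasing, and it is at most $F_{t-1}\le C\eta^2b_t^2$ for $t\ge1$. Integrating the last display gives (4.5).

Choose a basis $(v_k)$ with $Av_k=\lambda_k\Sigma v_k$, $v_j\cdot\Sigma v_k=\delta_{jk}$ and $v_1=v$. The coordinates $y_k(t)=v_k\cdot\rho_t$ satisfy
$$\dot y_k=-\lambda_ky_k+\lambda_k\,v_k\cdot(\rho_t-\Sigma\theta_t).\tag{A.2}$$
Take $k=1$, and use (A.1) together with $\int_t^{t+1}|\theta_u|_A\,du\le\sqrt{F_t}$. We get $y_1(t_*)=v\cdot x/\sqrt n+O(\eta^{1+c})$. By (A.1) again, $\sqrt{2F_{t_*}}\ge|y_1(t_*)|-C\eta^{1+c}$, after decreasing $c$. This is the lower bound in (4.4).

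Finally, fix $s$ and a large number $\bar\lambda$. We have
$$\theta\cdot\Sigma\theta=\sum_k(v_k\cdot\Sigma\theta)^2,\qquad|\theta|_A^2=\sum_k\lambda_k(v_k\cdot\Sigma\theta)^2.$$
At times $t_*$ and $t_*+s$, the indices with $\lambda_k>\bar\lambda$ therefore contribute $O_s(1/\bar\lambda)$ to $\theta\cdot\Sigma\theta$. By the min–max principle, there are at most $\dim E_{K\bar\lambda}$ other indices.

For each of those, (A.1) and (A.2) give
$$v_k\cdot\Sigma\theta_{t_*+s}=e^{-\lambda_k(t_*/2+s)}y_k(t_*/2)+o(1),\qquad|y_k(t_*/2)|\le Ce^{\lambda t_*/2}.$$
Replacing $e^{-\lambda_ks}$ by $e^{-\lambda s}$ costs at most a constant multiple of $(\lambda_k-\lambda)e^{-(\lambda_k-\lambda)t_*/2}$, which is $O(1/t_*)$. Letting $n\to\infty$ and then $\bar\lambda\to\infty$, we find
$$\theta_{t_*+s}\cdot\Sigma\theta_{t_*+s}=e^{-2\lambda s}\,\theta_{t_*}\cdot\Sigma\theta_{t_*}+o(1).$$
By (A.1), $\theta_{t_*}\cdot\Sigma\theta_{t_*}=2F_{t_*}+o(1)=8a(x)^2+o(1)$. ∎
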